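# Convex Hull of Single-Unit Commitment with a Pumped Storage Unit: A Counterexample and a Short Proof for a Corrected Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qu et al. stated that a linear program (LP) indexed by turbining and pumping intervals gives the convex hull of the single-unit commitment problem with a pumped storage unit (PSU-1UC). That statement is false. On a six-period instance with linear costs, the true optimum is −6, while their LP has a solution of cost −7. We correct the LP by labeling each change of operating state with reservoir volumes from an explicit finite set. We then prove that the corrected LP gives the convex hull of the same PSU-1UC model, with all its constraints and any separable convex piecewise-linear cost. The proof uses one perturbation argument and one flow decomposition. The corrected LP is much larger than the original, but its size is polynomial in the horizon when the number of distinct cost breakpoints is fixed, in particular for linear costs. Without that restriction, the problem is NP-hard.**

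***Index Terms*—Single-Unit Commitment, Convex Hull, Pumped Storage, Extended Formulation**

## I. Introduction

Decomposition methods for unit commitment repeatedly schedule one unit against given prices. An exact LP for this single-unit commitment (1UC) problem removes the binary variables from the subproblem and supports convex hull pricing.

For a thermal unit, such LPs are well understood. Frangioni and Gentile [2] reduced 1UC to a shortest path problem over operating intervals. Refs. [3]–[5] obtained convex hull models by attaching a scaled dispatch polytope to each interval, in the spirit of Balas [6]. Ref. [4] also used the fact that extreme outputs differ from a few fixed values by multiples of the ramp rate. These models work because different intervals can be dispatched independently.

A reservoir destroys this independence. The classical remedy, from lot sizing [7], is to show that extreme points visit few inventory levels. It has been applied to warehouse problems [8], [9] and to batteries without ramp limits or minimum operating times [10], [11, Sec. 2.2].

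For a pumped storage unit (PSU), Qu et al. [1] kept the interval network and added aggregated water balances between intervals. Their main theorem, Proposition 2, asserts that this LP has binary optimal solutions and gives the convex hull. The argument uses a dynamic program, two dualizations, and a case analysis. More recently, Yang, Pan, and Hesamzadeh [12] conditioned each interval on its entry and exit volumes, noting that the earlier interval formulation does not. For a richer plant model, they give an exact LP of possibly exponential size, and a finite-grid LP that is exact for the grid-restricted problem.

However, the theorem of [1] cannot be proved as stated, because it is false. This paper refutes it and proves a corrected version. The contributions are as follows.

i) We give a counterexample with linear costs that can be checked by hand (Proposition 4).

ii) We keep the scheduling model and the conclusion of [1], and change only the LP. An explicit finite set of volumes loses no extreme point (Proposition 1), so labeling the network with these volumes gives the convex hull (Proposition 2). The proof uses neither duality nor a Bellman equation.

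iii) We show that this LP has polynomial size for a fixed number of cost breakpoints, and that the problem is NP-hard for unrestricted breakpoints (Proposition 3).

The labeled network is a version of the finite-grid construction of [12], and the flow argument is standard [3], [5]. The new step is Proposition 1, which combines the ideas of [4] and [7]–[11] to treat ramp limits and two reservoirs together.

Section II states the mixed-integer program (MIP). Section III constructs its convex hull, Section IV presents the counterexample, and Section V concludes.

## II. MIP Model of the PSU-1UC

In period $t$, the PSU is turbining ($x_t=1$) or pumping ($x_t=0$), and idling counts as pumping at zero power. The binary variable $u_t$ marks turbine start-ups, $P_t$ and $Q_t$ are the turbining and pumping powers, and $U_t=(U^u_t,U^d_t)$ holds the upstream and downstream volumes. The water released is
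$$y_t=\eta^pP_t+\eta^qQ_t .$$
Given $x_t$, the release determines both powers, so we write the operating cost as $g_{t,x_t}(y_t)$. Each $g_{t,m}$ is convex and piecewise linear. The model of [1] is

$$\min\ \sum_{t=1}^T\big[C^{up}u_t+C^{dn}(u_t+x_{t-1}-x_t)+g_{t,x_t}(y_t)\big].\tag{1a}$$

The unit constraints are

$$x_t-x_{t-1}\le u_t,\qquad x_t,u_t\in\{0,1\},\tag{1b}$$
$$\sum_{i=t-T^p+1}^{t}u_i\le x_t,\qquad t\ge T^p,\tag{1c}$$
$$\sum_{i=t-T^q+1}^{t}u_i\le 1-x_{t-T^q},\qquad t\ge T^q,\tag{1d}$$
$$x_tP^{\min}\le P_t\le x_tP^{\max},\tag{1e}$$
$$-(1-x_t)Q^{\max}\le Q_t\le0,\tag{1f}$$
$$|P_t-P_{t-1}|\le V^px_{t-1}+\overline{V^p}(1-x_{t-1}),\qquad t\ge2,\tag{1g}$$
$$|Q_t-Q_{t-1}|\le V^qx_{t-1}+\overline{V^q}(1-x_{t-1}).\tag{1h}$$

The reservoir constraints are

$$\underline{U^u}\le U^u_t\le\overline{U^u},\qquad \underline{U^d}\le U^d_t\le\overline{U^d},\tag{1i}$$
$$U_{t+1}=U_t+(-y_t,\,y_t),\qquad t\le T-1.\tag{1j}$$

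Here $t\in[1,T]$, all limits are nonnegative, $\eta^p,\eta^q>0$, and $1\le T^p,T^q\le T$. The unit is initially offline, so $x_0=Q_0=0$. As in [1], $U_1$ is free and the last release enters no balance. We therefore set $U_{T+1}:=U_T$.

To make the objective linear, fix a constant $M$ strictly above every $g_{t,m}$ on $[-\eta^qQ^{\max},\eta^pP^{\max}]$. Replace the operating cost by a variable $\kappa_t$ with
$$g_{t,x_t}(y_t)\le\kappa_t\le M.\tag{2}$$
A *schedule* is a vector $z=(x,u,P,Q,U,\kappa)$ satisfying (1b)–(1j) and (2). The set $X$ of schedules is a finite union of polytopes. Dropping $\kappa$ maps $\operatorname{conv}X$ onto the convex hull of the feasible set of (1).

A *run* $(m,t,k)$ is a maximal interval $[t,k]$ on which $x$ has the constant value $m$. Constraints (1b)–(1d) have their usual meaning, which is checked in the Appendix. They say that $u$ marks the first periods of the turbining runs and that every run is *admissible*:

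- a turbining run lasts at least $T^p$ periods, unless $k=T$;
- a pumping run lasts at least $T^q$ periods, unless $t=1$ or $k=T$.

At a change of state, one of the two powers in each of (1g) and (1h) is zero, so these constraints become simple bounds. For fixed $x$, constraints (1e)–(1h) thus split into one system for each run:
$$l_s\le y_s\le h_s\quad(t\le s\le k),\qquad |y_s-y_{s-1}|\le v_m\quad(t<s\le k).\tag{3}$$
The bounds depend only on the run and on $s$. They force $y\ge0$ on a turbining run and $y\le0$ on a pumping run. The numbers $|l_s|$, $|h_s|$, $v_0$, and $v_1$ all belong to
$$A_0=\{0\}\cup\eta^p\{P^{\min},P^{\max},V^p,\overline{V^p}\}\cup\eta^q\{Q^{\max},V^q,\overline{V^q}\}.$$
The dispatch models (6)–(7) of [1] place the normal and start-up ramp limits differently from (1g)–(1h). Both conventions have the form (3), which is all that we use.

## III. Convex Hull of the PSU-1UC

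We first find the volumes that an extreme point can have when the state changes. We then use these volumes as node labels in a network.

### A. Reservoir Volumes at Extreme Points

Let $K$ be the number of distinct breakpoints of all the functions $g_{t,m}$ together. Time-varying prices add no breakpoints, and $K=0$ for the linear costs written out in [1]. Let $A$ consist of $A_0$ and the absolute values of the breakpoints.

Define $S$ as the set of all sums, with arbitrary signs and with repetition allowed, of

- at most three reservoir bounds from (1i),
- at most $T$ elements of $A$, and
- at most $T^2$ elements of $\{v_0,v_1\}$.

Let $\mathcal L$ be the set of pairs in $S\times S$ that satisfy (1i).

**Proposition 1:** Let $z$ be an extreme point of $\operatorname{conv}X$. Then $U_t\in\mathcal L$ whenever $t$ is the first period of a run or $t=T+1$.

*Proof:* The point $z$ is a schedule. Let its runs be $[t_{j-1},t_j-1]$ for $j=1,\dots,n$, where $t_0=1$ and $t_n=T+1$.

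*1) Within a run.* Cut each run into blocks wherever the ramp inequality in (3) is strict. Call a block *free* if $|y_s|\notin A$ for all its periods. Call a run *rigid* if it has no free block.

Consecutive releases in a block differ by $\pm v_m$. Hence every release in a rigid run is a signed sum of one element of $A$ and fewer than $T$ copies of $v_m$.

On a free block, we may add a small $\varepsilon$ of either sign to every $y_s$. This preserves (3), because differences inside the block are unchanged and all other affected inequalities are strict. To preserve (2), move $\kappa_s$ with $g_{s,m}(y_s)$ if the two are equal, and otherwise leave it fixed. No $y_s$ in the block is a breakpoint, so the change is linear in $\varepsilon$.

The block $\{T\}$ cannot be free, since shifting it changes no volume and would contradict extremality. Every free block therefore contains a period that enters (1j). It follows that a nonrigid run $j$ can change its net release $U^u_{t_{j-1}}-U^u_{t_j}$ by any small amount.

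*2) Between runs.* By (1j), the total $W=U^u_t+U^d_t$ does not depend on $t$. Take vertices $o,w,0,1,\dots,n$ with potentials
$$\pi_o=0,\qquad \pi_w=W,\qquad \pi_j=U^u_{t_j}.$$
Then $U^u_{t_j}=\pi_j-\pi_o$ and $U^d_{t_j}=\pi_w-\pi_j$, and run $j$ has net release $\pi_{j-1}-\pi_j$. Draw an edge

- between $j$ and $o$ if $U^u_{t_j}$ is at one of its bounds;
- between $j$ and $w$ if $U^d_{t_j}$ is at one of its bounds;
- between $j-1$ and $j$ if run $j$ is rigid.

We claim that this graph is connected. Otherwise, add a small $\varepsilon$ to all potentials in a component that does not contain $o$. Rigid runs keep their net releases, and the other runs realize their new net releases by part 1). At the times $t_j$, volumes at a bound do not move, and the other volumes stay within their bounds. Recompute the remaining volumes from (1j). They are monotone along each run, so they also satisfy (1i).

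We obtain schedules $z+\varepsilon d$ for all small $\varepsilon$ of either sign. Some $U_{t_j}$ changes, so $d\ne0$. This contradicts extremality and proves the claim.

Now sum the potential differences along a simple path from $o$ to $j$. At most three of its edges meet $o$ or $w$, and each contributes a signed reservoir bound. The other edges contribute signed net releases of distinct rigid runs, which cover at most $T$ periods. By part 1), $U^u_{t_j}\in S$. A simple path from $j$ to $w$ gives $U^d_{t_j}\in S$ in the same way. (Q.E.D.)

### B. Convex Hull Model

Take a node $(t,m,\ell)$ for each $t\in[1,T+1]$, $m\in\{0,1\}$, and $\ell\in\mathcal L$. Nodes with $t=1$ are sources, and nodes with $t=T+1$ are sinks.

For an admissible run $(m,t,k)$ and labels $\ell,\ell'\in\mathcal L$, impose the following linear conditions on the variables of periods $t,\dots,k$:

- $x_s=m$ throughout, $u_t=m$, $u_s=0$ for $s>t$, and the power of the other state is zero;
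- (1i), (2), and (3) hold, and (1j) holds between consecutive periods of the run;
- $U_t=\ell$, and the *exit volume* equals $\ell'$.

The exit volume is $U_k+(-y_k,y_k)$ if $k<T$, and $U_T$ if $k=T$. Set the variables of all other periods to zero.

If these conditions are feasible, draw an arc $a$ from $(t,m,\ell)$ to $(k+1,1-m,\ell')$, and write their solution set as the polytope $Z_a=\{z:D_az\le b_a\}$. Consecutive runs interact only through (1j), which their shared label enforces. Hence, for every source–sink path $\Pi$,
$$\sum_{a\in\Pi}Z_a=\{z\in X:\ z\text{ has the runs and boundary volumes of }\Pi\}.\tag{4}$$

The corrected LP minimizes (1a), with $\kappa_t$ in place of $g_{t,x_t}(y_t)$, subject to
$$\lambda\ge0,\qquad\sum_{a\text{ leaving a source}}\lambda_a=1,\tag{5a}$$
$$\sum_{a\text{ entering }\nu}\lambda_a=\sum_{a\text{ leaving }\nu}\lambda_a\quad\text{for each node }\nu\text{ with }1<t\le T,\tag{5b}$$
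$$D_az^a\le\lambda_ab_a\quad\text{for each arc }a,\tag{5c}$$
$$z=\sum_az^a.\tag{5d}$$

**Proposition 2:** For all data and convex piecewise-linear costs as in Section II, every extreme point of (5) has binary $\lambda$ and $z\in X$. The projection of (5) onto $z$ is $\operatorname{conv}X$. In particular, (5) and (1) have the same optimal value, and (5d) turns every optimal extreme point of (5) into an optimal schedule.

*Proof:* We prove the two inclusions.

*1) The projection lies in $\operatorname{conv}X$.* Take a feasible point of (5). Since $Z_a$ is nonempty and bounded, $\lambda_a=0$ forces $z^a=0$. For every arc we can therefore write $z^a=\lambda_a\hat z^a$ with $\hat z^a\in Z_a$.

The network is acyclic, so the unit flow $\lambda$ is a convex combination $\sum_\Pi\mu_\Pi\chi^\Pi$ of incidence vectors of source–sink paths. For each $\Pi$, the weights $\chi^\Pi_a$ and vectors $\chi^\Pi_a\hat z^a$ define a feasible point of (5), whose $z$-part is a schedule by (4). The given point is the combination of these points with coefficients $\mu_\Pi$. This proves the inclusion and the assertion about extreme points.

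*2) The projection contains $\operatorname{conv}X$.* By Proposition 1, the runs and boundary volumes of any extreme point of $\operatorname{conv}X$ form a source–sink path. By (4), that point lies in the projection. The projection is convex, so it contains $\operatorname{conv}X$. (Q.E.D.)

### C. Model Size

**Proposition 3:** For fixed $K$, model (5) has $O(T^{3K+30})$ variables and constraints, and (1) with rational data is solvable in polynomial time. If $K$ is unrestricted and the costs may vary by period, (1) is NP-hard.

*Proof:* The set $A$ has at most $K+5$ elements other than $0$, $v_0$, and $v_1$. Counting the possible coefficients gives
$$|S|\le9^3(2T+1)^{K+5}(2T^2+2T+1)^2=O(T^{K+9}).$$
There are $O(T^2)$ runs, and the two labels of an arc have the same coordinate sum. Hence there are $O(T^2|S|^3)$ arcs, each with $O(T)$ variables and constraints. The LP can thus be built and solved in polynomial time.

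For hardness, take a Subset Sum instance with positive integers $\sigma_1,\dots,\sigma_n$ and target $B$. Set $T=n+1$, $T^p=T^q=\eta^p=\eta^q=1$, and $P^{\min}=Q^{\max}=0$. Let $P^{\max}$ and all ramp limits equal $\max_t\sigma_t$, and give both reservoirs the range $[0,B]$. Put $g_{t,1}(y)=|y-\sigma_t|-y$ for $t\le n$, and let all other costs vanish. The objective is
$$\sum_{t\le n}x_t|P_t-\sigma_t|-\sum_{t\le n}P_t\ \ge\ -B.$$
The value $-B$ is attainable exactly when some subset of the $\sigma_t$ sums to $B$. (Q.E.D.)

*Discussions:*

i) *Size.* The exponent is large, and we make no claim of practical speed. If all elements of $A$ and all reservoir bounds are multiples of some $\delta>0$, then so are the labels. There are then $O(T^2(1+R/\delta)^3)$ arcs for any $K$, where $R$ is the larger reservoir range.

ii) *Prescribed initial volumes.* The proof also covers a fixed $U_1$. Count its two components among the reservoir bounds, join vertex $0$ to both $o$ and $w$, and delete the sources with other labels.

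iii) *Scope.* As in [1], the limits are constant in time and there is no natural inflow. We do not claim the result for the more general plant of [12].

## IV. Case Study

This section shows that the LP of [1] does not give the convex hull.

### A. The Interval LP and Data Description

In our notation, model (13) of [1] is (5) without labels. It has one weight $\lambda_r$ and one scaled vector $z^r$ for each admissible run $r$, with no prescribed entry or exit volume. Runs are linked by constraints (13v)–(13y) of [1]. For each state $m$ and each $t<T$, these read
$$\sum_{\substack{r\text{ in state }m\\ \text{ending at }t}}\big(U^r_t+(-y^r_t,y^r_t)\big)=\sum_{\substack{r\text{ in state }1-m\\ \text{starting at }t+1}}U^r_{t+1}.\tag{6}$$
We call this the *interval LP*. Its printed form has evident misprints, such as the downstream signs in (13o) and (13u) and the index ranges in (13m) and (13s). We read these as required by model (1) and Table I of [1].

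The instance has the following data:

- $T=6$ and $T^p=T^q=\eta^p=\eta^q=1$;
- $P^{\min}=P^{\max}=2$, $Q^{\max}=3$, and all ramp limits equal to $3$;
- the range $[0,4]$ for both reservoirs;
- no switching costs, and operating cost $-c_t(P_t+Q_t)$ with prices $c=(1,1,0,1,1,0)$.

### B. Failure of the Interval LP

**Proposition 4:** On this instance, (1) has optimal value $-6$, while the interval LP has a feasible point of cost $-7$. The interval LP therefore does not give the convex hull, and none of its optimal solutions has binary weights.

*Proof:*

*1) The MIP.* Turbining in all four periods $1,2,4,5$ would give $U^u_1-U^u_6\ge8-3>4$, which violates (1i). Every schedule thus satisfies
$$P_1+P_2+P_4+P_5\le6.\tag{7}$$
Since $Q\le0$, its cost is at least $-6$. This cost is attained by
$$x=(1,1,0,1,0,0),\quad y=(2,2,-3,2,0,0),\quad U^u=(4,2,0,3,1,1),\quad U^d_t=4-U^u_t.$$

*2) The interval LP.* Give the runs in Table I the listed weights, and give all other runs weight zero. Each downstream volume is $4$ minus the upstream volume, and each $\kappa_s$ equals the operating cost. Let $z^r$ be the listed dispatch multiplied by its weight.

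TABLE I. A Fractional Solution of the Interval LP

| State | Periods | Weight | Releases | Upstream volumes, entry to exit |
|---|---|---|---|---|
| Turbining | 1–2 | 1 | 2, 2 | 4 → 2 → 0 |
| Pumping | 3 | 1 | −3 | 0 → 3 |
| Turbining | 4 | 1/2 | 2 | 2 → 0 |
| Pumping | 5–6 | 1/2 | 0, 0 | 0 → 0 → 0 |
| Turbining | 4–5 | 1/2 | 2, 2 | 4 → 2 → 0 |
| Pumping | 6 | 1/2 | 0 | 0 → 0 |

In the variables of [1], the weights are $\alpha_1=\beta_{12}=\gamma_{24}=1$ and $\beta_{44}=\beta_{45}=\theta_4=\theta_5=1/2$. They form a unit flow, and each row satisfies the power, ramp, and reservoir constraints of its run.

After period 3, the upstream and downstream parts of (6) read
$$3=\tfrac12\cdot2+\tfrac12\cdot4,\qquad 1=\tfrac12\cdot2+\tfrac12\cdot0.$$
After periods 2, 4, and 5, the ending and starting runs have equal weights and equal volumes. The point is therefore feasible. It has $P_1+P_2+P_4+P_5=2+2+2+1=7$, so it violates (7) and costs $-7$.

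Finally, with binary weights, (6) reduces to (1j). Any such solution is a schedule and costs at least $-6$, so it is not optimal. (Q.E.D.)

The gap persists for every $P^{\max}\in[2,7/3)$, since no schedule earns more than $3P^{\max}$. It also persists when $U_1=(4,0)$ is prescribed.

The example shows where the argument of [1] fails. That argument treats its dynamic program as equivalent to (1). But the dynamic program chooses the volumes of each run independently, and here it returns $-8$. Adding (6) restores the water balance only on average, so a volume of 3 can continue as an equal mixture of 2 and 4. In (5), flow that arrives with a given volume must leave with that volume.

## V. Conclusion

The interval LP of [1] is a relaxation of the PSU-1UC that can be strict even for linear costs. Labeling its nodes with the volumes of Proposition 1 gives the convex hull of the same model for every separable convex piecewise-linear cost, by a short primal argument. The corrected LP has polynomial size when the number of distinct breakpoints is fixed. Reducing its degree to a practical level is left for future work.

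## Appendix: Meaning of (1b)–(1d)

Call $i$ a *start* if $x_{i-1}=0$ and $x_i=1$. Assume (1b)–(1d). Then $u=1$ at every start, and each summation window contains at most one period with $u=1$.

Suppose $u_i=1$. If $i\le T^p$, then (1c) gives $x_{T^p}=1$, so the window $[1,T^p]$ contains a start. If $i>T^p$, then (1c) gives $x_i=1$, and (1d) at $t=\max\{i,T^q\}$ gives $x_{t-T^q}=0$, so that window contains a start. In both cases the start must be $i$. Thus $u$ marks exactly the starts.

For a start $i$, constraint (1c) at $t=\min\{i+T^p-1,T\}$ now gives $x=1$ on $[i,t]$. Constraint (1d) at $\max\{i,T^q\}$ gives $x=0$ on $[\max\{i-T^q,0\},i-1]$. These two properties say that all runs are admissible.

Conversely, suppose that they hold and that $u$ marks the starts. Then each window contains at most one start, and if it contains one, its right-hand side equals 1. Hence (1b)–(1d) hold.

## References

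[1] M. Qu, T. Ding, Y. Sun, C. Mu, K. Pan, and M. Shahidehpour, "Convex hull model for a single-unit commitment problem with pumped hydro storage unit," *IEEE Trans. Power Syst.*, vol. 38, no. 5, pp. 4867–4880, 2023. Statements and equation numbers are taken from the author manuscript.

[2] A. Frangioni and C. Gentile, "Solving nonlinear single-unit commitment problems with ramping constraints," *Oper. Res.*, vol. 54, pp. 767–775, 2006.

[3] B. Knueven, J. Ostrowski, and J. Wang, "The ramping polytope and cut generation for the unit commitment problem," *INFORMS J. Comput.*, vol. 30, no. 4, pp. 739–749, 2018.

[4] Y. Guan, K. Pan, and K. Zhou, "Polynomial time algorithms and extended formulations for unit commitment problems," *IISE Trans.*, vol. 50, no. 8, pp. 735–751, 2018; correction, 2020.

[5] T. Bacci, A. Frangioni, C. Gentile, and K. Tavlaridis-Gyparakis, "New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints," *Oper. Res.*, 2024, doi:10.1287/opre.2023.2435.

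[6] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points," *Discrete Appl. Math.*, vol. 89, pp. 3–44, 1998.

[7] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Manage. Sci.*, vol. 18, pp. 12–20, 1971.

[8] L. A. Wolsey and H. Yaman, "Convex hull results for the warehouse problem," *Discrete Optim.*, vol. 30, 2018.

[9] I. Bansal and O. Günlük, "Warehouse problem with bounds, fixed costs and complementarity constraints," preprint, 2023.

[10] Bakhshi and Ostrowski, shortest-path algorithm and extended formulation for battery scheduling, 2023, as described in [11].

[11] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470.

[12] B. Yang, K. Pan, and M. R. Hesamzadeh, "Pumped-storage hydropower scheduling: An event-based convex-hull approach," arXiv:2605.03374, 2026.
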